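# Probing Depth Determines the Detector Tax in Piecewise-Stationary CMDPs with Finitely Many Known Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

How much is an imperfect change detector worth to a policy that must adapt without seeing its rewards? We answer this for every finite constrained Markov decision process (CMDP) that switches among finitely many known communicating regimes and has a strictly feasible budget on expected per-step cost. The answer depends on one combinatorial invariant of the regime library, its *probing depth* $k$. Consider horizon $T$, $R$ switches fixed in advance, $A\ge R$ alarms and delay $d$. For finite $k$, the minimax value of the larger of dynamic regret and cumulative violation is

$$R\cdot\min\Big\{(T/R)^{\frac1{k+1}},\ \min_{1\le j\le k}\max\big\{d^{\frac1j},\,(A/R)^{\frac1{k+1-j}}\big\}\Big\},$$

up to library-dependent constants, a factor $\log T$ and an additive $R$. For $k=\infty$ it is $O(R\log T)$. Every depth occurs, so reward-free adaptation has infinitely many minimax exponents. The rate is attained by a ladder of increasingly rare checks in which the detector triggers one rung. For one-state problems with adaptively chosen switches, we also give a formula that is uniform in all gaps, up to logarithms and a factor at most the library size.

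## 1 Introduction

A deployed policy sees only the consequences of its own actions. When rewards are hidden, a shift can make the current action wasteful and leave every observation unchanged. The policy can look for that shift by trying a second action. But the second action may have been spoiled by another hidden shift, which only a third action would reveal. An external detector can take over some of this checking, although it fires late and sometimes fires for nothing. How good must it be to help, and what should the policy do when it fires?

Anonymous (2026) raise this timing question and bound a *detector tax* of order $\sqrt{TA}+Rd$. That bound concerns a convex prediction loss, one restart algorithm, and observations that do not respond to the policy. The accompanying lower bounds use two separate instances and do not involve false alarms. Cumulative violation has no sublinear bound there, and the rule for when adaptation pays is calibrated empirically.

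We determine the tax problem by problem, with observations that depend on the policy. Reward-free adaptation needs some known link between observations and rewards. We take this link to be a finite library of communicating regimes, each with a strictly feasible per-step budget. There are three findings.

1. **Classification.** Each library has a probing depth $k\in\{0,1,\dots,\infty\}$. For switches fixed in advance, $k$ determines the minimax rate jointly in horizon, switches, alarms and delay, up to library constants, $\log T$ and an additive $R$. Without a detector the rate is $R^{k/(k+1)}T^{1/(k+1)}$.
2. **When the detector pays.** At finite depth, the detector lowers this rate exactly when one of the time scales $(T/R)^{j/(k+1)}$, $1\le j\le k$, lies between its delay $d$ and its mean alarm spacing $T/A$.
3. **Signal strength.** For one-state problems with adaptively chosen switches, a single ratio gives the dependence on all gaps, up to logarithms and a size factor.

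## 2 Related work

**Piecewise-stationary bandits and RL.** Hiding a change on a rarely played arm gives the $\sqrt T$ lower bound of Garivier & Moulines (2011). This is the mechanism behind depth one. Auer et al. (2019) attain $\tilde O(\sqrt{RT})$ for bandits without knowing $R$. Gerogiannis et al. (2026) combine forced probing with an internal detector and match worst-case lower bounds for episodic MDPs, under separation and reachability conditions. Logarithmic regret per switch is known in models where harmful changes reveal themselves (Zhang et al., 2026; Madhusudanarao & Singh, 2026). These works observe their rewards or losses and have no external detector.

**Known regimes.** Banerjee et al. (2017) and Dahlin et al. (2022) study control through a change between known MDPs. Hong et al. (2020) prove gap-free $\tilde O(T^{2/3})$ bounds for switching latent bandits with a bounded number of switches. The difficulty that a policy can fail to reveal its own model error goes back to Borkar & Varaiya (1979).

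**Classifications and general coefficients.** Finite partial-monitoring games have four static-regret exponents (Bartók et al., 2014). Decision-estimation coefficients bound stationary regret for general classes (Foster et al., 2021), with gaps when rewards are hidden (Foster et al., 2023). Min & Russo (2023) give information-ratio upper bounds under switching. The upper bound in Theorem 5 combines the estimation-to-decisions method of Foster et al. (2021) with a width sum in the style of Russo & Van Roy (2013). End components come from probabilistic verification (de Alfaro, 1997).

Table 1: Closest results.

| | Regimes | External detector | Lower bound |
|---|---|---|---|
| Anonymous (2026) | convex surrogate, open loop | yes | two instances, no false alarms |
| Gerogiannis et al. (2026) | unknown, rewards observed | no | worst case over the class |
| Theorem 1 | finite known library, closed loop | yes | every library, jointly in $T,R,A,d$ |

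## 3 Setting and ladder framework

The state set $\mathcal S$ and action set $\mathcal A$ are finite. The learner knows a library $\mathcal M$ of $N$ regimes. For each $(s,a)$, regime $M$ specifies a mean reward $r^M(s,a)$ and a mean cost $c^M(s,a)$ in $[0,1]$. It also specifies the law $P^M(\cdot\mid s,a)$ of an observation $Y$. The observation includes the next state. It need not include rewards or costs.

At step $t$ the learner sees an alarm bit, chooses $\alpha_t\in\Delta(\mathcal A)$, draws $a_t\sim\alpha_t$, and observes $Y_t\sim P^{M_t}(\cdot\mid s_t,a_t)$. Rewards, costs and transitions extend linearly to mixed actions. Given a budget $b$, the pair $(s,\alpha)$ is *safe* in $M$ if $c^M(s,\alpha)\le b$.

- **(A1) Communication.** In each regime, every state can be reached from every other.
- **(A2) Slater condition.** In each regime and state, some action has cost below $b$.
- **(A3) Switches.** The sequence $M_1,\dots,M_T$ is fixed in advance and has at most $R$ switches. Its maximal constant intervals are called *segments*.
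- **(A4) Detector.** Alarms may depend on the regime sequence, the past trajectory and private randomness. The *delay* of a switch is the number of steps in its segment before that segment's first alarm, or the segment's length if it has none. The expected number of alarms is at most $A$, and the expected total delay is at most $Rd$.

Throughout, $3\le R\le A\le T$ and $d\ge0$. Put $L=T/R$ and $\nu=A/R$. A false-alarm rate $P_{\rm FA}$ corresponds to $A=R+TP_{\rm FA}$. Taking $A=T$ permits a detector that always fires, which is the same as having none.

By (A1) and (A2), each regime remains communicating when restricted to safe pairs. So its optimality equation has a solution with constant gain (Puterman, 1994, Chapters 8–9). Fix one:

$$\rho^M+w^M(s)=\max_{\alpha:\ (s,\alpha)\text{ safe}}\Big\{r^M(s,\alpha)+\sum_{s'}P^M(s'\mid s,\alpha)\,w^M(s')\Big\}.$$

A pair is *$M$-optimal* if it is safe and attains this maximum. Define

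$$\mathrm{Reg}=\mathbb E\sum_t\big(\rho^{M_t}-r^{M_t}(s_t,\alpha_t)\big),\qquad \mathrm{Vio}=\mathbb E\sum_t\big[c^{M_t}(s_t,\alpha_t)-b\big]_+.$$

The minimax value is $\mathfrak R=\inf_{\text{learner}}\sup_{\text{(A3), (A4)}}\max\{\mathrm{Reg},\mathrm{Vio}\}$.

Episodic CMDPs with a budget on expected episode cost are the one-state case. A step is then an episode, an action is a deterministic policy, and $Y$ is the trajectory.

**Finitely many pairs.** At each state $s$, the hyperplanes $c^M(s,\cdot)=b$ cut $\Delta(\mathcal A)$ into polytopes. Let $\mathcal Z$ consist of the pairs $(s,v)$ with $v$ a vertex of one of them. Lemma 6 shows that these pairs suffice. For $z\in\mathcal Z$, write $P^M(\cdot\mid z)$ for the law of $(a,Y)$.

**Probing depth.** For $B\subseteq\mathcal Z$, let $S(B)$ be its set of states. A nonempty $B$ is an *end component* of regime $H$ if, under $H$, its pairs never lead outside $S(B)$ and they connect every state of $S(B)$ to every other. Define

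$$U_H(B)=\{M:\ P^M(\cdot\mid z)=P^H(\cdot\mid z)\text{ for all }z\in B\},$$

$$O_H(B)=\{z\in B:\ z\text{ is }M\text{-optimal for all }M\in U_H(B)\}.$$

Playing within $B$ cannot separate $H$ from the regimes in $U_H(B)$. The pairs in $O_H(B)$ are harmless despite that ambiguity.

A *ladder of length $k$* for $H$ is a sequence of end components $\mathcal Z=B_0,B_1,\dots,B_k$ of $H$ with $B_{i+1}\subseteq O_H(B_i)$. Let $k(H)$ be the supremum of these lengths. The **probing depth** of the library is $k=\min_H k(H)$.

**The Ladder algorithm.** For finite $k$, fix a ladder of length $k$ for every $H$. At state $s$, the *level-$i$ policy* $\sigma_i^H$ finds the largest $n\le i$ with $s\in S(B_n)$ and plays a uniform pair of $B_n$ at $s$.

The parameters are $x\ge1$ and $j\in\{1,\dots,k+1\}$. Put $h=k-j$. Time is divided into rounds of $2m$ steps, where $m=\lceil\kappa\log T\rceil$ and $\kappa$ depends on the library. If $j\le k$, the first round and every round following one that contained an alarm are *alarm rounds*. All other rounds are *ordinary*. The algorithm keeps a hypothesis $H$, initially arbitrary, and does the following in each round.

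1. Draw a level $i$. In an ordinary round, $i\in\{h+1,\dots,k\}$ with $\mathbb P(i\le n)=x^{n-k}$ on this range. In an alarm round, $i\in\{0,\dots,h\}$ with $\mathbb P(i\le n)=x^{n-h}$ on this range.
2. Run $\sigma_i^H$ for $m$ steps. Let $\Lambda^M$ be the likelihood of these observations under $M$. *Reject* if $\max_M\Lambda^M\ge NT^3\Lambda^H$.
3. After a rejection, play uniformly on $\mathcal Z$ for $m$ steps and set $H$ to a maximum-likelihood regime for those steps. Otherwise continue $\sigma_i^H$ for $m$ steps.

## 4 Main results

Put $\Psi=1$ if $k=\infty$. Otherwise put

$$\Psi=\min\Big\{L^{1/(k+1)},\ \min_{1\le j\le k}\max\big\{d^{1/j},\,\nu^{1/(k+1-j)}\big\}\Big\}.\tag{1}$$

For $k=0$ the inner minimum is empty, so $\Psi=L$.

**Theorem 1 (Classification).** *For every finite library satisfying (A1) and (A2), there are constants $\kappa_1,\kappa_2>0$ such that, under (A3) and (A4), for all $3\le R\le A\le T$ and $d\ge0$,*

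$$\kappa_1\,R\Psi\ \le\ \mathfrak R+R\ \le\ \kappa_2\,R\Psi\log T.$$

*Ladder, tuned with $T,R,A,d$, attains the upper bound. The lower bound holds even if alarms are fixed in advance, every delay is at most $d$, and each new regime lasts at least $\lfloor L\rfloor$ steps from its first alarm.*

**Corollary 2 (When the detector pays).** *In Theorem 1, let $1\le k<\infty$ and $x_0=L^{1/(k+1)}$, so that the detector-free rate is $Rx_0$. Then $\Psi<x_0$ if and only if*

$$d<x_0^{\,j}<T/A\quad\text{for some }j\in\{1,\dots,k\}.\tag{2}$$

*If (2) fails, the detector improves $\mathfrak R+R$ by at most a factor $O(\log T)$. If both inequalities hold with a factor $\gamma\ge1$ to spare, then $\Psi\le\gamma^{-1/k}x_0$.*

At depth one, (2) reads $d<\sqrt{T/R}<T/A$. The scale $\sqrt{T/R}$ also appears in the empirical rule of Anonymous (2026). Deeper libraries have several thresholds.

**Proposition 3 (Which depths occur).** *Assume (A1) and (A2).*

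1. *Every depth occurs in a one-state library with zero costs and hidden rewards.*
2. *If the observation law at each $(s,a)$ determines the mean reward and cost there, then $k\in\{1,\infty\}$.*
3. *If there is one state and the observation law does not depend on the action, then $k\in\{0,\infty\}$.*

Thus the exponents $1/3,1/4,\dots$ do not arise when rewards and costs are both observed.

**Theorem 4 (Unknown numbers of switches and alarms).** *Assume (A1)–(A3). Suppose that there are surely at most $A$ alarms, every switch is followed by an alarm within $d$ steps, and the new regime lasts at least $4m$ steps from that alarm. Then a learner that knows only the library, $T$ and $d$ achieves $\max\{\mathrm{Reg},\mathrm{Vio}\}=O(R\Psi\log^2T)$. The detector-free rate is attained within $O(\log^2T)$ knowing only the library and $T$, with no condition on segment lengths.*

The constants above depend on the gaps in the library. The last result removes that dependence in a different model.

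Take one state, any finite decision set $\mathcal Z$, a finite observation alphabet $\mathcal Y$, and losses $g^M(z)\ge0$ that need not be observed. The environment now chooses the regime and alarm at each step *after seeing the past*. It surely uses at most $R$ switches and $A$ alarms, and follows each switch by an alarm within $d$ steps, for an integer $d\ge1$. Let $\mathfrak R^{\rm ad}$ be the minimax expected total loss.

For $\mu\in\Delta(\mathcal M)$ and $G\subseteq\mathcal M$, put

$$D_z(M,M')=\sum_y\Big(\sqrt{P^M(y|z)}-\sqrt{P^{M'}(y|z)}\Big)^2,\qquad I_\mu(z)=\mathbb E_{M,M'\sim\mu}D_z(M,M'),$$

$$W_G(z)=\sum_y\max_{M,M'\in G}\Big(\sqrt{P^M(y|z)}-\sqrt{P^{M'}(y|z)}\Big)^2,\qquad W_\emptyset=0.$$

**Theorem 5 (Gap-uniform tax for one state and adaptive switches).** *In this model, let*

$$\Gamma=\sup_{\mu,G}\ \min_z\ \frac{\mathbb E_{M\sim\mu}\,g^M(z)}{\dfrac1T+\dfrac{I_\mu(z)}R+\dfrac{W_G(z)}A+\dfrac{\mu(G^c)}{Rd}},\qquad K=\min\{N,|\mathcal Z||\mathcal Y|\}.$$

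*Then, with universal constants,*

$$\Gamma/\log(2N)\ \lesssim\ \mathfrak R^{\rm ad}\ \lesssim\ K\log^2(NT)\,\Gamma.$$

The denominator measures how quickly a decision uses up the environment's budgets of time, switches, alarms and delay.

## 5 Proof sketches

**Theorem 1, upper bound.** Suppose the true regime agrees with $H$ on $B_\ell$ but not on $B_{\ell-1}$. Levels above $\ell$ are then harmless, and levels below $\ell$ reveal the change. Level $\ell$ is used about $x$ times before a lower level is drawn. The exception is $\ell=h+1$, where the learner waits for an alarm and pays about $d/x^{j-1}$. Alarms lead to level zero about $A/x^{k-j}$ times. Balancing these terms gives (1).

**Theorem 1, lower bound.** Label each step of an unchanged run by its level. From any starting time, the running minima of the labels mark steps that some still-invisible switch would have spoiled. Their counts, taken level by level, identify the starting time as the digits of an odometer do. Few starting times can have only small digits, whatever the learner does.

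**Theorem 5.** For the lower bound, the environment renews the possibility of a regime whenever its likelihood ratio has moved by a constant factor. Regimes in $G$ are renewed under cover of an alarm. The others are renewed inside the detection delay.

Complete proofs are in the appendix.

## 6 Examples

### 6.1 Can a prompt detector be worthless?

Take one state, zero costs, actions $0,\dots,k$ and regimes $M_0,\dots,M_k$, with $k\ge1$. In $M_\ell$, action $i$ has hidden reward $\mathbf 1\{i\ne\ell\}$ and returns the signal $\mathbf 1\{i=\ell-1\}$. So fault $\ell$ silently spoils mode $\ell$ and shows only in mode $\ell-1$. Appendix E shows that the depth is $k$.

For $k=2$, formula (1) gives:

| Delay $d$ | Alarm spacing $T/A$ | Rate per switch $\Psi$ |
|---|---|---|
| $L^{0.3}$ | $L^{0.4}$ | $L^{0.3}$ |
| $L^{0.4}$ | $L^{0.6}$ | $L^{1/3}$, as with no detector |
| $L^{0.6}$ | $L^{0.7}$ | $L^{0.3}$ |

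Making a detector more conservative can therefore destroy its value and then restore it.

### 6.2 Should every alarm cause a restart?

In the same library, suppose a learner forgets its observations at every alarm. Its next action is then independent of the regime, and every action is wrong in some regime. So it suffers regret $\Omega(A)$ in some constant regime. For $d=0$, Ladder achieves $O(R^{1-1/k}A^{1/k}\log T)$. At depth two or more, restarting at every alarm can be polynomially suboptimal.

### 6.3 How does signal strength enter?

Take two regimes and two decisions in Theorem 5. The frozen decision reveals nothing and loses $\delta$ only in the shifted regime. The adapted decision loses $\delta$ only in the base regime, and its two observation laws have $D_z=\iota>0$. Then

$$\Gamma\asymp\delta\min\big\{T,\ \sqrt{RT/\iota},\ A/\iota+Rd\big\}.$$

To see this, let $p$ be the mass of the shifted regime. The two ratios are at most $p\delta T$ and $\delta R/(2p\iota)$. One ratio is at most $\delta A/\iota$ if $G$ contains both regimes, and one is at most $\delta Rd$ otherwise. For the converse, take $p=\frac12\min\{1,\sqrt{R/(\iota T)}\}$, and let $G$ be both regimes or the base regime alone.

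Up to logarithms, adaptation without a detector beats freezing when $\iota\gg R/T$. In that range, the detector helps when $d\ll\sqrt{T/(\iota R)}\ll T/A$.

## 7 Discussion

The value of a detector depends on the problem it serves. Delay can enter the minimax rate as $d$, as $\sqrt d$ or as any higher root, and so can the alarm count. Probing depth decides which pairs of roots are available.

**Limitations.** The library is finite and known, so the continuous adapters of Anonymous (2026) are not covered. The constraint is per step or per episode, not a long-run average. Depth is defined through exact ties and exact agreement of laws, so perturbing a library can change it, and the constants in Theorem 1 can be large. Theorem 5 handles small gaps, but only with one state, adaptive switches and the factor $K$. The algorithms that use the detector need $d$. Logarithmic factors are not determined.

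---

# Appendix

In Appendices A–E, implicit constants depend only on the library. In Appendix F they are universal.

## A Reduction to counting mistakes

For a learner playing pairs $z_t\in\mathcal Z$, step $t$ is a *mistake* if $z_t$ is not $M_t$-optimal. Let $\mathrm{Mis}$ be the expected number of mistakes.

**Lemma 6.** *If regimes and alarms are fixed in advance, any learner can be replaced by one that plays in $\mathcal Z$ and has the same $\mathrm{Reg}$ and $\mathrm{Vio}$. Under (A3) and (A4), every learner playing in $\mathcal Z$ satisfies*

$$\max\{\mathrm{Reg},\mathrm{Vio}\}+R\asymp\mathrm{Mis}+R.$$

*Proof.* Write $\alpha_t$ as a convex combination of the vertices of a polytope containing it, and draw a vertex with those weights. The law of $a_t$ is unchanged. Every regime's reward and violation are affine on that polytope, which proves the first claim.

For $z=(s,v)$, put

$$\Delta^M(z)=\rho^M+w^M(s)-r^M(z)-\sum_{s'}P^M(s'\mid z)\,w^M(s').$$

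The $w$ terms telescope in expectation on each segment, so $\mathrm{Reg}=\mathbb E\sum_t\Delta^{M_t}(z_t)+O(R)$. Optimal pairs have zero gap and zero violation. Hence $\max\{\mathrm{Reg},\mathrm{Vio}\}\lesssim\mathrm{Mis}+R$.

A safe mistake has positive gap, and an unsafe one has positive violation. Since $\mathcal Z$ and $\mathcal M$ are finite, there is a constant $\kappa'$ with $\Delta^M(z)+\kappa'[c^M(z)-b]_+\gtrsim\mathbf 1\{z\text{ is not }M\text{-optimal}\}$. Summing gives the converse. ∎

## B Proof of the lower bound in Theorem 1

### B.1 Two lemmas

Let $\lambda_1,\lambda_2,\dots$ be a sequence of *levels* in $\{0,\dots,k\}$. Call $t\ge u$ a *record from $u$* if $\lambda_t=\min_{u\le t'\le t}\lambda_{t'}$. Let $\mathrm{rec}(u,e)$ count the records from $u$ in $[u,e]$.

**Lemma 7.** *Let $x$ be a positive multiple of $4$, and let $h+j=k$ with $h,j\ge0$. Divide a window of $x^{k+1}$ steps into $x^h$ equal cells, and each cell into $x$ slots of length $x^j$. For every level sequence, one of the following holds.*

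*(a) The average of $\mathrm{rec}(u,\text{end of window})$ over cell starts $u$ is at least $x/32$.*

*(b) $j\ge1$, and the average of $\mathrm{rec}(u,\text{end of }u\text{'s slot})$ over all $u$ in the window is at least $x/32$.*

*Proof.* Let $\mathbf n(u,e)=(n_0,\dots,n_k)$ count the records by level. Passing from $u+1$ to $u$ leaves the entries before index $\lambda_u$ unchanged, adds one at index $\lambda_u$, and zeroes the later entries. So $\mathbf n(u,e)$ increases strictly in lexicographic order as $u$ decreases. Its prefix $(n_0,\dots,n_{h-1})$ never decreases, and increases strictly when $\lambda_u<h$.

Also, for $p\ge1$, at most $(x/4)^p\le x^p/4$ vectors in $\mathbb Z_{\ge0}^p$ have every entry below $x/4$.

Suppose at least half the cells contain a level below $h$. Then $h\ge1$, and the starts of these cells have distinct prefixes when $e$ is the end of the window. At least $x^h/4$ of them have $\mathrm{rec}\ge x/4$, which gives (a).

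Otherwise, at least half the cells contain only levels $\ge h$. These cells contain at least $x^{h+1}/2$ slots, and there are two cases.

- At least half of these slots contain level $h$. Each such step is a record from the start of its cell. This gives at least $x^{h+1}/4$ records over $x^h$ cells, and (a) follows.
- At least a quarter of all slots contain only levels above $h$. Then $j\ge1$. Within such a slot, the $x^j$ starts have distinct vectors $(n_{h+1},\dots,n_k)$ when $e$ is the end of the slot. At least three quarters of them have $\mathrm{rec}\ge x/4$. The average in (b) is therefore at least $3x/64$. ∎

**Lemma 8.** *Fix a regime $H$ and a set $O\subseteq\mathcal Z$. Under $H$, from any history, consider the steps before the learner first plays outside $O$. The expected number of these steps whose pair lies in no end component contained in $O$ is $O(1)$.*

*Proof.* Let $q\in\mathbb R_{\ge0}^O$ be the expected pair counts over these steps, up to any finite horizon. Define

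$$(Fq)(s)=\sum_vq(s,v)-\sum_zq(z)P^H(s\mid z).$$

Departures and arrivals cancel except at the two ends, so $\|Fq\|_1\le2$.

Suppose the coordinate $q(z)$ is unbounded on the polyhedron $\{q\ge0:\|Fq\|_1\le2\}$. Then it has a recession direction $q'\ge0$ with $Fq'=0$ and $q'(z)>0$. After normalization, $q'$ is a stationary state–action distribution. Its support is a union of recurrent classes, each of which is an end component inside $O$. So every pair outside such components has a bounded coordinate. ∎

### B.2 The environment

Since $\mathfrak R\ge0$, we may assume $\Psi\ge4$, and hence $k<\infty$. Choose $H$ with $k(H)=k$, and put $x=4\lfloor\Psi/4\rfloor\ge\Psi/2$.

Let $j$ be the largest element of $\{0,\dots,k\}$ such that $j=0$ or $x^j\le d$. Put $h=k-j$. If $h\ge1$, then

$$d^{1/(j+1)}<x\le\Psi\le\max\{d^{1/(j+1)},\nu^{1/h}\}.$$

So in all cases $x^h\le\nu$ and $x^{k+1}\le\lfloor L\rfloor$.

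Use $\lfloor R/3\rfloor$ independent epochs of $3\lfloor L\rfloor$ steps, and keep the last regime afterwards. Each epoch starts in $H$ with an alarm. Its middle third begins with the window of Lemma 7, and an alarm sounds at every cell start.

At a random time $u$, the regime becomes a uniformly random $M\in\mathcal M$ for the rest of the epoch. Choose between two modes with equal probability, using only the first if $j=0$.

- *Announced.* The time $u$ is a uniform cell start. Let $e$ be the end of the window.
- *Silent.* The time $u$ is uniform in the window. Let $e$ be the end of its slot, and sound an extra alarm at $e+1$.

An epoch has at most two switches and at most $x^h+2\le3\nu$ alarms. Each delay is zero or at most $x^j\le d$. Each new regime lasts at least $\lfloor L\rfloor$ steps from its first alarm. Thus every realization meets the requirements of the theorem.

### B.3 Records force mistakes

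Build a tree with root $\mathcal Z$. The children of a node $B$ are the maximal end components of $H$ inside $O_H(B)$. Every path from the root is a ladder, so the height is at most $k$. The union of two end components that share a state is an end component. Hence distinct nodes of equal depth have disjoint state sets.

For $z\in\mathcal Z$, let $B(z)$ be the deepest node containing $z$. The *level* of $z$ is the depth of that node. Call $z$ *exposed* if $z\notin O_H(B(z))$. An unexposed pair lies in $O_H(B(z))$ but in no end component inside that set.

By Lemma 6, assume that the learner plays in $\mathcal Z$. Fix an epoch and the history before it. Let $\mathbb P^0$ be the law under which this epoch stays in $H$ and has no extra alarm. Let $\lambda_t$ be the level of $z_t$. Let $\mathrm{ex}(u,e)$ count the records from $u$ in $[u,e]$ whose pair is exposed.

Under $\mathbb P^0$, almost surely,

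$$t\text{ is a record from }u\quad\Longrightarrow\quad z_u,\dots,z_t\in B(z_t).\tag{3}$$

Indeed, each of these pairs lies in a node of depth $\lambda_t$. A pair keeps the state inside its node, and these nodes have disjoint state sets.

*Exposed records.* Suppose $t\le e$ is an exposed record. Then $z_t$ is not $M$-optimal for some $M\in U_H(B(z_t))$. By (3), this $M$ agrees with $H$ on every pair played from $u$ to $t$. No extra alarm occurs by time $e$. So the history through $z_t$ has the same likelihood under a switch to $M$ at $u$ as under $\mathbb P^0$. Summing over $t$ and averaging over $M$ gives

$$\mathbb E[\text{mistakes in the epoch}\mid\text{mode},u]\ \ge\ \mathbb E^0[\mathrm{ex}(u,e)]/N.\tag{4}$$

*Unexposed records.* Suppose $t$ is an unexposed record, and put $B=B(z_t)$. By (3), any step of $[u,t]$ outside $O_H(B)$ has level exactly $\lambda_t$, and is therefore an exposed record. So $t$ belongs to an unbroken run in $O_H(B)$ that starts at $u$ or immediately after an exposed record. These starting times are stopping times. Apply Lemma 8 at each of them, and sum over the finitely many nodes. This gives

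$$\mathbb E^0[\mathrm{rec}(u,e)]\lesssim1+\mathbb E^0[\mathrm{ex}(u,e)].\tag{5}$$

The law $\mathbb P^0$ does not depend on the mode or on $u$. By Lemma 7, the average of $\mathrm{rec}(u,e)$ over these choices is at least $x/64$ on every path. By (4) and (5), each epoch's expected number of mistakes, plus one, is $\gtrsim x$.

Summing over epochs, some realization of the environment has $\mathrm{Mis}+R\gtrsim R\Psi$. Lemma 6 completes the proof. ∎

## C Proof of the upper bound in Theorem 1

First let $k<\infty$. A round is *clean* if it is complete and lies within one segment. At most $R+1$ rounds are not clean.

Consider a clean round with true regime $M$, hypothesis $H$ and ladder $B_0,\dots,B_k$. Its *type* $\ell$ is the least index with $M\in U_H(B_\ell)$, or $k+1$ if there is none. The type is determined before the level $i$ is drawn.

If $i>\ell$, then on $S(B_{\ell+1})$ the policy $\sigma_i^H$ plays only pairs of $B_{\ell+1}\subseteq O_H(B_\ell)$. These pairs are $M$-optimal and have the same laws under $M$ and $H$. Hence

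$$\text{if }i>\ell,\text{ then from }S(B_{\ell+1})\text{ the policy }\sigma_i^H\text{ stays there and makes no mistake.}\tag{6}$$

**Lemma 9.** *For $\kappa$ large enough, each of the following fails in a clean round with probability at most $T^{-3}$, given the past and the level.*

1. *If $\ell=0$, there is no rejection.*
2. *If $i<\ell$, there is a rejection.*
3. *If $i>\ell$, there is a rejection or the round ends in $S(B_{\ell+1})$.*
4. *After a rejection, the new hypothesis has the same observation laws as $M$.*

*Proof.* Part 1 follows from Markov's inequality for each likelihood ratio and a union bound.

Call a pair *telling* if its laws under $M$ and $H$ differ. Under $H$ and $\sigma_i^H$, every pair of $B_i$ can be reached from every state. To do so, move within $B_0$ until reaching $S(B_1)$, then within $B_1$ until reaching $S(B_2)$, and so on. Up to its first telling pair, such a path is also possible under $M$.

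In part 2, $B_i$ contains a telling pair. Put $S_*=\emptyset$ in that case, and put $S_*=S(B_{\ell+1})$ in part 3. From any state, the chain under $M$ then enters $S_*$ or plays a telling pair within $|\mathcal S|$ steps, with probability bounded below. Apply Azuma's inequality over blocks of that length. Except with probability $e^{-\Omega(m)}$, the first $m$ steps enter $S_*$ or include $\Omega(m)$ telling pairs.

Every telling pair has Hellinger affinity at most $e^{-\varepsilon}$, for a constant $\varepsilon>0$. Therefore

$$\sqrt{\Lambda^H/\Lambda^M}\,\exp\big(\varepsilon\cdot\#\{\text{telling pairs played}\}\big)$$

is a supermartingale under $M$. By Markov's inequality, $\Omega(m)$ telling pairs give $\Lambda^M\ge e^{\Omega(m)}\Lambda^H$, except with probability $e^{-\Omega(m)}$. With (6), this proves parts 2 and 3.

For part 4, apply the argument of part 2 at level zero to each regime whose laws differ from those of $M$. ∎

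Let $\mathcal E$ be the event that none of these failures occurs. Then $\mathbb P(\mathcal E^c)\le4T^{-2}$. Every count below, even when weighted by $x\le T$, is at most $T^2$. So $\mathcal E^c$ adds only $O(1)$ to each expectation.

On $\mathcal E$, the type changes within a segment only through a rejection, after which it stays zero. So the number $Q$ of clean rounds that reject is at most $R+1$.

Let $V$ count the clean rounds with $i\le\ell$. Take two consecutive clean rounds of one segment, neither of which rejects or counts in $V$. By part 3 and (6), the second has no mistakes. Therefore

$$\mathrm{Mis}\lesssim m\,(R+\mathbb EV).\tag{7}$$

Split the clean rounds into three classes.

**(I) Type zero.** Such a round counts in $V$ only if $i=0$. The expected contribution is at most $(A+1)x^{-h}$ if $j\le k$. It is at most $Tx^{-k}$ if $j=k+1$.

**(II) Ordinary rounds of type $h+1\ge1$.** On $\mathcal E$, a clean alarm round of type $h+1$ rejects, because its level is at most $h$. So no round of this class follows a clean alarm round in the same segment. The first segment has none of them. A later segment with delay $d'$ has at most $d'+1$. Each counts in $V$ with conditional probability $x^{1-j}$. The expected contribution is $O(1+R(d+1)x^{1-j})$.

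**(III) All other clean rounds.** Here the level distribution satisfies $\mathbb P(i\le\ell)\le x\,\mathbb P(i<\ell)$. Indeed, the two probabilities are both zero, both one, or in ratio $x$. On $\mathcal E$, every clean round with $i<\ell$ rejects. The expected contribution is $O(Rx)$.

Substituting in (7),

$$\mathrm{Mis}\lesssim\begin{cases}m\,\big(Rx+Rd\,x^{1-j}+A\,x^{j-k}\big),&j\le k,\\ m\,\big(Rx+T\,x^{-k}\big),&j=k+1.\end{cases}$$

Take $x=\Psi$. Take $j$ attaining the minimum in (1), with $j=k+1$ standing for its first term. Every summand is then at most $R\Psi$.

Now let $k=\infty$. A long enough ladder for $H$ repeats a set $B$, so $\mathcal Z,B,B$ is a ladder for $H$. Use these ladders and always play level $2$. The possible types are $0$, $1$ and $3$. A round counts in $V$ only if its type is $3$, and on $\mathcal E$ it then rejects. So (7) gives $\mathrm{Mis}\lesssim mR$.

Lemma 6 completes the proof. ∎

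## D Proof of Theorem 4

For $k=\infty$ the algorithm above needs no tuning, so let $k<\infty$. Write $\Phi(R,A)=R\Psi$. By (1), $\Phi$ is nondecreasing in both arguments, and $\Phi(\gamma R,\gamma A)\le\gamma\Phi(R,A)$ for $\gamma\ge1$.

Before each round, let $\hat R$ be the least power of two exceeding the number of rejections so far. Let $\hat A$ be the least power of two that is at least $\hat R$ and exceeds the number of alarms so far. Tune $(j,x)$ for $(T,\hat R,\hat A,d)$.

A *phase* is a maximal run of rounds with the same $(\hat R,\hat A)$. There are $O(\log T)$ phases. When $j\le k$, make the first round of the phase an alarm round. A phase contains at most $\hat R$ rejections and at most $\hat A+1$ alarm rounds.

Lemma 9 and (7) are unchanged. Repeat the conditional-probability bounds of Appendix C with the current parameters.

- Classes (I) and (III) contribute $O(\hat Rx)$ per phase, by the two counts just given.
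- For class (II), work on $\mathcal E$. Within a phase, no such round follows a clean alarm round of the same segment. Since the phase begins with an alarm round, each segment contributes at most $d+1$ rounds, none later than the round of its first alarm. The round after that alarm is clean by the $4m$ assumption. So every contributing segment, except possibly the last, produces a rejection within the phase. There are thus at most $(\hat R+1)(d+1)$ such rounds. Each counts with probability $x^{1-j}$, for a total of $O(\hat Rx)$.

Here $\hat Rx=\Phi(\hat R,\hat A)$. On $\mathcal E$ there are at most $2R+2$ rejections in all, so $\hat R\le6R$ and $\hat A\le6A$. Hence $\mathbb EV\lesssim\Phi(R,A)\log T$. The first claim follows from (7) and Lemma 6.

Without a detector, always use $j=k+1$. Class (II) is then empty, so no condition on segment lengths is needed. ∎

## E Proofs of Corollary 2 and Proposition 3

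*Corollary 2.* The inequality $d^{1/j}<x_0$ is equivalent to $d<x_0^j$. Since $x_0^{k+1}=L$, the inequality $\nu^{1/(k+1-j)}<x_0$ is equivalent to $x_0^j<T/A$. A margin $\gamma$ gives the factors $\gamma^{-1/j}$ and $\gamma^{-1/(k+1-j)}$, both at most $\gamma^{-1/k}$. The statement about $\mathfrak R+R$ follows from Theorem 1. ∎

*Proposition 3, part 1.* Use the library of Section 6.1. For $H=M_0$ we have

$$U_H(\{i,\dots,k\})=\{M_0,\dots,M_i\},\qquad O_H(\{i,\dots,k\})=\{i+1,\dots,k\}.$$

This gives a ladder of length $k$. Conversely, $B_i\subseteq\{i,\dots,k\}$ implies $M_i\in U_H(B_i)$, and hence $i\notin B_{i+1}$. So no ladder is longer.

For $H=M_\ell$ with $\ell\ge1$, action $\ell-1$ is optimal and identifies $H$. Hence $k(H)=\infty$, and the library has depth $k$.

Two regimes with equal observation laws and disjoint optimal actions give depth zero. A single regime gives infinite depth.

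*Part 2.* Let $B$ be an end component of $H$ consisting of $H$-optimal pairs. Let $M\in U_H(B)$ satisfy $\rho^M=\rho^H$. We claim that all of $B$ is $M$-optimal.

The two regimes have the same rewards and costs on $B$, so $B$ is safe in $M$ and $\Delta^M\ge0$ there. The stationary distribution $q$ of uniform play on $B$ has full support, and

$$q\cdot\Delta^M=\rho^M-q\cdot r^M=\rho^H-q\cdot r^H=0.$$

This proves the claim.

Apply it to a recurrent class of a policy that plays $H$-optimal pairs. Every $M\in U_H(\mathcal Z)$ has gain $\rho^H$, so $k(H)\ge1$.

Now suppose $\mathcal Z,B_1,B_2$ is a ladder, and let $M\in U_H(B_1)$. Then $B_2$ is an optimal end component in both regimes with the same rewards, so $\rho^M=\rho^H$. The claim gives $O_H(B_1)=B_1$, and hence $k(H)=\infty$.

*Part 3.* Here $U_H(B)$ is the same for every nonempty $B$. So $O_H(\mathcal Z)$ is either empty or can be repeated indefinitely in a ladder. ∎

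## F Proof of Theorem 5

### F.1 Upper bound

**Predictor.** Let $\hat P_t$ be the Bayes predictive kernel for the uniform prior on regime sequences with at most $R$ switches. There are at most $(NT)^{R+1}$ such sequences. So on every path,

$$\sum_t\log\frac{P^{M_t}(Y_t|z_t)}{\hat P_t(Y_t|z_t)}\le(R+1)\log(NT).$$

Relative entropy dominates $D_z$. Hence $\mathbb E\sum_tD_{z_t}(M_t,\hat P_t)\le(R+1)\log(NT)$.

**Candidate set.** Reset $G_t$ to $\mathcal M$ at time one and at each alarm. Using the data since the reset, delete $M$ once some $M'\in\mathcal M$ satisfies

$$\Lambda^{M'}\ge\Lambda^M\quad\text{and}\quad\sum_uD_{z_u}(M,M')>\beta:=2\log(NT^2).$$

Let $M$ be the regime at a reset. Until the next switch, $\sqrt{\Lambda^{M'}/\Lambda^M}\exp(\frac12\sum_uD_{z_u}(M,M'))$ is a supermartingale. Apply Ville's inequality and a union bound over reset times and $M'$. With probability at least $1-1/T$, no such $M$ is deleted before the next switch. Thus $\mathbb E\,\#\{t:M_t\notin G_t\}\le Rd+1$.

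Any two members of $G_t$ have cumulative distance at most $\beta$ since the reset. This bounds $\sum_tW_{G_t}(z_t)$ between resets in two ways.

- If $z$ has already been played $n$ times, then $W_{G_t}(z)\le|\mathcal Y|\min\{1,\beta/n\}$. The sum is $O(|\mathcal Z||\mathcal Y|\beta\log T)$.
- Let $M_*$ belong to the last nonempty $G_t$ before the next reset. Then $W_{G_t}(z)\le4\sum_{M\in G_t}D_z(M,M_*)$. The sum is at most $4N(\beta+2)$.

Over the whole horizon, $\sum_tW_{G_t}(z_t)\lesssim AK\log^2(NT)$.

**Decisions.** The triangle inequality gives $I_\mu(z)\le4\,\mathbb E_{M\sim\mu}D_z(M,\hat P_t)$. By the definition of $\Gamma$ and the finite minimax theorem, there is a distribution $p_t$ on $\mathcal Z$ such that, for every $M$,

$$\mathbb E_{z\sim p_t}g^M(z)\le\Gamma\,\mathbb E_{z\sim p_t}\Big[\frac1T+\frac{4D_z(M,\hat P_t)}R+\frac{W_{G_t}(z)}A+\frac{\mathbf 1\{M\notin G_t\}}{Rd}\Big].$$

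Draw $z_t\sim p_t$, take $M=M_t$, and sum over $t$. The three bounds above give the claim.

### F.2 Lower bound

Fix $(\mu,G)$, and write $\phi(z)$ for the denominator in $\Gamma$. If $\mu(G)<1/2$, replace $G$ by $\emptyset$, which at most doubles $\phi$. Put $\gamma=\min_z\mathbb E_\mu g^M(z)/\phi(z)$. It suffices to force loss $\gtrsim\gamma/\log(2N)$.

Let $\bar P$ be the mixture kernel under $\mu(\cdot\mid G)$, or under $\mu$ if $G=\emptyset$. For $G'\subseteq\mathcal M$, put

$$\omega_{G'}(z)=\sum_y\max_{M\in G'}\Big(\sqrt{P^M(y|z)}-\sqrt{\bar P(y|z)}\Big)^2,\qquad\omega_\emptyset=0.$$

Then $\omega_G\le W_G$. By convexity of $D_z$, also $\mathbb E_{M\sim\mu}\,\omega_{\{M\}}\le2I_\mu$.

Use $\lfloor R/3\rfloor$ epochs of $n+1$ steps, where $n=\lfloor L\rfloor$. We describe one epoch, conditionally on the earlier history.

**Bookkeeping.** After step $t$, give each regime the score

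$$\psi_t^M=\max\Big\{-1,\ \tfrac12\log\frac{P^M(Y_t|z_t)}{\bar P(Y_t|z_t)}\Big\},$$

taken to be zero if the denominator vanishes. Keep two kinds of running sums.

- A *shared* vector sums the scores of the regimes in $G$. It is reset to zero when its supremum norm reaches $1/4$. Let $J_t$ count these resets through step $t$.
- Each regime has a *personal* sum, whose reset is called a *renewal*. A regime in $G$ renews at a shared reset if its sum has absolute value at least $1/4$. A regime outside $G$ renews when that absolute value reaches $1/4$, or after $d$ steps without renewal.

Let $X_t=\sum_M\mu(M)\,\#\{\text{renewals of }M\text{ through step }t\}$. Let $\theta$ be the first $t$ with $t=n$, $X_t\ge1/2$ or $J_t=\lfloor\nu\rfloor$.

Before every step, each personal sum lies in $(-1/2,1/2)$. So no score since its last renewal equals $-1$. On histories possible under $\bar P$, it follows that

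$$\text{the likelihood ratio of }M\text{ to }\bar P\text{ since its last renewal is at least }e^{-1}.\tag{8}$$

If $M$ has not renewed, the ratio is taken from the start of the epoch.

**Environment.** Start the epoch with an alarm and a regime drawn from $\mu$. Draw $\zeta$ uniformly from $[0,1]$. Follow each shared reset at a step $t<\theta$ by an alarm at $t+1$.

Assign each renewal of $M$ at a step $t<\theta$ a new subinterval of $[0,1/2)$ of length $\mu(M)$, disjoint from earlier ones. There is room because $X_{\theta-1}<1/2$. If $\zeta$ falls in this subinterval, switch to $M$ at $t+1$ for the rest of the epoch. If $M\notin G$, also sound an extra alarm at $\min\{t+1+d,\,n+1\}$.

The epoch uses at most two switches and at most $\lfloor\nu\rfloor+1$ alarms. Every delay is at most $d$. So the environment is admissible.

**Change of measure.** Let $\bar{\mathbb P}$ be the law with observations from $\bar P$ and no extra alarm. Fix a regime $M$ and a history through $z_t$, with $t\le\theta$, that is possible under $\bar{\mathbb P}$.

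- Suppose $M$ has not yet renewed. Consider the event that the initial regime is $M$ and $\zeta\ge1/2$.
- Otherwise, let its last renewal be at $t'<t$. Consider the event that $\zeta$ lies in that renewal's subinterval and that the initial regime has not renewed through $t'$. Such initial regimes have mass at least $1-X_{t'}>1/2$. No extra alarm occurs by time $t$, since $t\le t'+d$ when $M\notin G$.

In either case, (8) shows that the history occurs together with $M_t=M$ with at least $\mu(M)/(2e^2)$ times its $\bar{\mathbb P}$-probability. Hence

$$\mathbb E[\text{loss in the epoch}]\ \ge\ \frac1{2e^2}\,\bar{\mathbb E}\sum_{t\le\theta}\mathbb E_\mu g^M(z_t)\ \ge\ \frac\gamma{2e^2}\,\bar{\mathbb E}\sum_{t\le\theta}\phi(z_t).\tag{9}$$

**Counting resets.** For $y\ge0$, the function $f(y)=\max\{-1,\log y\}$ satisfies $|f(y)|\lesssim|y-1|$ and $|f(y)-(y-1)|\lesssim(y-1)^2$. Take $y=\sqrt{P^M/\bar P}$, whose mean under $\bar P$ is $1-D_z(M,\bar P)/2$. Given the past and $z_t$, this yields

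$$\bar{\mathbb E}\max_{M\in G'}(\psi_t^M)^2\lesssim\omega_{G'}(z_t),\qquad\max_{M\in G'}\big|\bar{\mathbb E}\psi_t^M\big|\lesssim\omega_{G'}(z_t).$$

For $p\ge2$ we use the smoothness inequality (Dümbgen et al., 2010)

$$\|v+\psi\|_p^2\le\|v\|_p^2+\big\langle\nabla\|v\|_p^2,\psi\big\rangle+(p-1)\|\psi\|_p^2,$$

in which the gradient has dual norm $2\|v\|_p$. For nonempty $G'$, take $p=2+\log|G'|$, so that $\|\cdot\|_p\le e\|\cdot\|_\infty$ on $\mathbb R^{G'}$.

Let $v$ be a vector of running sums over $G'$ with $\|v\|_\infty<1/2$ before each step. One step increases $\|v\|_p^2$ by $O(p\,\omega_{G'}(z_t))$ in expectation. A reset at supremum norm at least $1/4$ decreases it by at least $1/16$, and other resets do not increase it.

Apply this to the shared vector and to each personal sum. A regime outside $G$ has at most $\theta/d$ further renewals due to age. Therefore

$$\bar{\mathbb E}J_\theta\lesssim\log(2N)\,\bar{\mathbb E}\sum_{t\le\theta}W_G(z_t),\qquad\bar{\mathbb E}X_\theta\lesssim\bar{\mathbb E}\sum_{t\le\theta}\Big(I_\mu(z_t)+\frac{\mu(G^c)}d\Big).$$

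By the definition of $\theta$, we have $1\le\theta/n+2X_\theta+J_\theta/\lfloor\nu\rfloor$. Take expectations and use $n\ge T/(2R)$ and $\lfloor\nu\rfloor\ge A/(2R)$. This gives

$$1\lesssim R\log(2N)\ \bar{\mathbb E}\sum_{t\le\theta}\phi(z_t).$$

By (9), each epoch has expected loss $\gtrsim\gamma/(R\log(2N))$. Sum over the epochs and take the supremum over $(\mu,G)$. ∎
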